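# A LIFE TABLE PROOF OF STRONG CONSISTENCY FOR A SMOOTH SURVIVAL FUNCTION ESTIMATOR FROM CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Summary**

Berg and Suaray [1] estimated a survival function by kernel smoothing Peterson's representation, and stated a strong consistency theorem for the result. This paper gives a short proof of that theorem. The smoothed cumulative hazard is trapped between two life table sums that involve neither the kernel nor the bandwidths, and the strong law of large numbers is applied to the counts in the table. We assume i.i.d. data with independent right censoring, absolutely continuous lifetime and censoring distributions, a compactly supported probability density as kernel, and two bandwidths, possibly random, that tend to zero almost surely. Consistency then holds at every time that the observations exceed with positive probability.

*Keywords and phrases:* Censoring, Kernel Estimation, Life Table, Strong Consistency

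*AMS Classification:* 62G07, 62N02

## 1 Introduction

The life table summarizes censored lifetimes by counting the failures in each of a few intervals, together with the individuals still at risk. Kaplan and Meier [6] refined it into the product-limit estimator, and Breslow and Crowley [4] developed large sample theory for both. Peterson [9] expressed the product-limit estimator as a functional $\Psi$ of two empirical subsurvival functions, and deduced its strong consistency from a continuity property of $\Psi$.

Berg and Suaray [1] obtained a smooth estimator by inserting kernel estimates into $\Psi$. Their consistency proof has two stages: the kernel estimates are shown to converge uniformly, using among other things results of Karunamuni and Yang [7] and Mielniczuk [8], and Peterson's continuity property is then invoked. The shortest alternative known to us adapts the textbook argument for the unsmoothed estimator; see Shorack and Wellner [10, Theorem 7.3.1], or Bladt and Furrer [2, Theorem 3.4] for a recent version. It has the same two stages, now carried out with the Glivenko–Cantelli theorem and an integration by parts.

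The proof given here needs neither stage. When the bandwidths are smaller than the cells of a life table, smoothing can spread an observation no farther than the neighboring cells. The smoothed cumulative hazard therefore lies between two finite sums of the form "failures over number at risk", and only the convergence of sample proportions is needed.

The devices involved are classical. Grouping censored data is the method of [4, 6], and partitions were used for the unsmoothed estimator by Földes, Rejtő and Winter [5]. Squeezing by upper and lower sums is familiar from the Riemann integral and from the proofs of the Helly–Bray and Glivenko–Cantelli theorems. Our contribution is to apply the squeeze directly to the integrated ratio of kernel estimates, which we have not seen done for this estimator.

Section 2 fixes the notation. The estimator and the theorem are presented in Section 3, and the condition on the bandwidths is discussed in Section 4. Section 5 compares the argument with the earlier ones. The complete proof is in the Appendix.

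## 2 Notation and Preliminaries

Let the lifetimes $X_1,X_2,\ldots$ be positive and i.i.d., with survival function $S$ and density $f$. Let the censoring times $Y_1,Y_2,\ldots$ be positive, i.i.d. and independent of the lifetimes, with absolutely continuous survival function $H$. The data are $Z_j=\min(X_j,Y_j)$ and $\Delta_j=1_{[X_j\le Y_j]}$, for $j=1,\ldots,n$. This is the model of [1], and it is assumed throughout.

By independence, $G(t)=P(Z_1>t)=S(t)H(t)$. Thus $G$ is continuous and nonincreasing on the real line, and equals $1$ for $t\le0$. Independence also gives, for any interval $I$,

$$P(Z_1\in I,\ \Delta_1=1)=\int_I f(u)H(u)\,du. \tag{2.1}$$

If $G(x)>0$, the cumulative hazard at $x$ is

$$\Lambda(x)=-\log S(x)=\int_0^x\frac{f(u)}{S(u)}\,du=\int_0^x\frac{f(u)H(u)}{G(u)}\,du. \tag{2.2}$$

We write $\tau_R=\sup\{t:R(t)>0\}$ for the right endpoint of a survival function $R$. The range considered in [1] is $x<\tau_S\le\tau_H$, where $G(x)>0$.

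## 3 The Smooth Estimator

### 3.1 Smoothing the Numerator and Denominator

The last integral in (2.2) is the exponent in Peterson's representation of $S$. Given a kernel $K$, put $K_h(t)=h^{-1}K(t/h)$ and $\bar K(t)=\int_t^\infty K(v)\,dv$. For bandwidths $h_1,h_2>0$, the functions $fH$ and $G$ are estimated by

$$fH_n(u)=\frac1n\sum_{j=1}^n\Delta_jK_{h_1}(u-Z_j)\qquad\text{and}\qquad \breve G(u)=\frac1n\sum_{i=1}^n\bar K\left(\frac{u-Z_i}{h_2}\right),$$

the first of which is due to Blum and Susarla [3]. The estimator of Berg and Suaray is

$$\breve S_n(x)=\exp\{-\breve\Lambda_n(x)\},\qquad \breve\Lambda_n(x)=\int_0^x\frac{fH_n(u)}{\breve G(u)}\,du. \tag{3.1}$$

We use the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $e^{-\infty}=0$.

Two evident misprints in [1] have been corrected here. The sums of $\bar K$ are printed there with the factor $1/(nh)$, whereas $1/n$ is required for them to estimate (sub)survival functions. Also, $\tau_R$ is printed with an infimum in place of the supremum.

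### 3.2 Strong Consistency

We impose two conditions:

$(K)$ $K$ is a probability density that vanishes outside $[-1,1]$.

$(B)$ The bandwidths, which may depend on the data, satisfy $h_1\to0$ and $h_2\to0$ almost surely as $n\to\infty$.

Any other compact support reduces to $[-1,1]$ by rescaling the bandwidths.

**Theorem 1.** *Assume $(K)$ and $(B)$. For each $x>0$ with $G(x)>0$, we have $\breve S_n(x)\to S(x)$ almost surely.*

**Corollary 1.** *Assume $(K)$, $(B)$ and $\tau_S\le\tau_H$. Then $\sup_{x\ge0}|\breve S_n(x)-S(x)|\to0$ almost surely.*

*Remark* 1. Theorem 1 contains Theorem 1 of [1]. The kernel conditions there imply $(K)$, and their condition $(B1)$ is $h_1\to0$. Their standing assumption $(B4)$, that $h_2=O(n^{-1/3})$, gives $h_2\to0$. If their estimator is instead read with the single bandwidth $h_2=h_1$, then $(B1)$ alone gives $(B)$. The following hypotheses of [1] are not needed:

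- continuity, symmetry and bounded variation of $K$;
- existence and integrability of $f''$;
- the conditions $nh_1\to\infty$ and $nh_1/\log\log n\to\infty$;
- continuity at $x$ of $fH$ and of the censoring density.

## 4 Choosing the Bandwidths

Condition $(B)$ admits data-driven choices. For example, $h_1$ may be selected by the bootstrap from candidates in $(0,b_n]$, where $b_n\to0$. Likewise, $h_2$ may be a plug-in value $\hat c_nn^{-1/3}$ with $\hat c_n$ almost surely bounded. We make no claim about a bootstrap search over an unrestricted range, or about rates of convergence.

Although $(B4)$ is not repeated in the statement of the theorem in [1], some condition on $h_2$ is indispensable. Let the lifetimes and censoring times both have the Beta$(4,4)$ density, let $K$ be the Epanechnikov kernel, and take $h_1=n^{-1/5}$. Choose $x<1$ with $S(x)<e^{-7}$. All the conditions listed in that statement then hold. If $h_2=2x$ for every $n$, then $\breve G\ge\bar K(1/2)=5/32$ on $[0,x]$, while $\int fH_n\le1$. Hence $\breve S_n(x)\ge e^{-32/5}>e^{-7}>S(x)$ for every $n$, and consistency fails.

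## 5 Comparison with Earlier Arguments

To carry the textbook argument of [2, 10] over to (3.1), put $G_1(t)=\int_t^\infty fH$ and $\breve G_1(t)=\int_t^\infty fH_n$. One splits the error into two integrals and integrates the second by parts, obtaining

$$|\breve\Lambda_n(x)-\Lambda(x)|\le\sup_{[0,x]}\left|\frac1{\breve G}-\frac1G\right|+\frac{2}{G(x)}\sup_{[0,x]}|\breve G_1-G_1|.$$

One then applies the Glivenko–Cantelli theorem to the empirical versions of $G$ and $G_1$. Finally, one shows that smoothing preserves their uniform convergence.

The Glivenko–Cantelli theorem is itself proved by a squeeze on a finite grid. Performing that squeeze once, on $\breve\Lambda_n(x)$, makes the other steps unnecessary. Table 1 lists what each proof requires.

Table 1: Ingredients of the three proofs.

| | Berg and Suaray [1] | Textbook route | This paper |
|---|---|---|---|
| Probabilistic input | Uniform rates from [7, 8]; Glivenko–Cantelli | Glivenko–Cantelli | Strong law for proportions |
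| Uniform convergence of kernel estimates | $fH_n$ and $\breve G$ | $\breve G_1$ and $\breve G$ | None |
| Passage to $\Lambda$ | Continuity of $\Psi$ from [9] | Error splitting; integration by parts | Dominated convergence |

## A Proof of Theorem 1

Fix $x>0$. For an integer $m\ge3$, let $\delta=x/m$ and $I_k=((k-1)\delta,k\delta]$. The life table with these cells has entries

$$d_k=\#\{j\le n:Z_j\in I_k,\ \Delta_j=1\},\qquad r_k=\#\{j\le n:Z_j>k\delta\}.$$

The following inequality holds for every sample.

**Lemma A.1.** *Assume $(K)$. If $h_1+h_2\le\delta$ and $r_{m+2}>0$, then*

$$\sum_{k=2}^{m-1}\frac{d_k}{r_{k-2}}\ \le\ \breve\Lambda_n(x)\ \le\ \sum_{k=1}^{m+1}\frac{d_k}{r_{k+1}}. \tag{A.1}$$

*Proof.* By (3.1), a failure at $Z_j\in I_k$ contributes

$$\int_0^x\frac{K_{h_1}(u-Z_j)}{n\breve G(u)}\,du$$

to $\breve\Lambda_n(x)$. The numerator is a probability density supported on $|u-Z_j|\le h_1$. For such $u$, the window $[u-h_2,u+h_2]$ lies within $\delta$ of $Z_j$. So the term $\bar K((u-Z_i)/h_2)\in[0,1]$ of $n\breve G(u)$ equals $1$ if $Z_i>(k+1)\delta$, and equals $0$ if $Z_i\le(k-2)\delta$. That is,

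$$r_{k+1}\le n\breve G(u)\le r_{k-2}.$$

The mass of the numerator on $[0,x]$ is always at most $1$. It equals $1$ if $2\le k\le m-1$, and $0$ if $k\ge m+2$. Summing over the failures gives (A.1). $\square$

*Proof.* (**Theorem 1**) By (2.1) and the strong law of large numbers, with probability one,

$$\frac{d_k}{n}\to\int_{I_k}f(u)H(u)\,du\qquad\text{and}\qquad\frac{r_k}{n}\to G(k\delta)$$

for all of the countably many pairs $(m,k)$. Fix an outcome for which these limits hold and $h_1,h_2\to0$.

Since $G$ is continuous and $G(x)>0$, we have $G(x+3\delta)>G(x)/2$ for all large $m$. For each such $m$, Lemma A.1 applies once $n$ is large enough. Let $n\to\infty$ in (A.1). For $u\in I_k$ we have $G((k-2)\delta)\le G(u-2\delta)$ and $G((k+1)\delta)\ge G(u+2\delta)$, so

$$\int_\delta^{x-\delta}\frac{f(u)H(u)}{G(u-2\delta)}\,du\ \le\ \liminf_{n\to\infty}\breve\Lambda_n(x)\ \le\ \limsup_{n\to\infty}\breve\Lambda_n(x)\ \le\ \int_0^{x+\delta}\frac{f(u)H(u)}{G(u+2\delta)}\,du.$$

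Both integrands are at most $2f(u)/G(x)$ on their ranges of integration. As $m\to\infty$, dominated convergence and (2.2) show that both integrals tend to $\Lambda(x)$. Hence $\breve\Lambda_n(x)\to\Lambda(x)$, and $\breve S_n(x)\to e^{-\Lambda(x)}=S(x)$. $\square$

The corollary follows by Pólya's standard argument for monotone functions.

*Proof.* (**Corollary 1**) For an integer $M\ge2$, choose $x_l$ with $S(x_l)=1-l/M$, for $l=1,\ldots,M-1$. Then $0<x_l<\tau_S\le\tau_H$, so Theorem 1 applies at each $x_l$. Both $\breve S_n$ and $S$ are nonnegative and nonincreasing on $[0,\infty)$, and both equal $1$ at the origin. Therefore

$$\sup_{x\ge0}|\breve S_n(x)-S(x)|\le\frac1M+\max_{1\le l<M}|\breve S_n(x_l)-S(x_l)|.$$

Let $n\to\infty$ and then $M\to\infty$. $\square$
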